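# Semi-Global Optimal Output Consensus with Linear Time-Invariant Tracking Controllers: A Parity Law for Superquadratic Minimum-Phase Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard semi-global output feedback design for nonlinear agents in the normal form is linear except for one saturation, which guards against observer peaking. This note asks when a linear time-invariant (LTI) controller alone is enough. The agents are uncertain and minimum phase, have any relative degree $n\ge2$, and have steady-state inputs that are polynomial in the disturbance. Their nonlinearity has a leading term $a\,(y^{(n-1)})^p$, where $p\ge3$ is an integer and the coefficient function $a$ never vanishes. For this class, semi-global optimal output consensus over strongly connected digraphs is achievable with a standard coordinator and LTI tracking controllers if and only if every agent has odd $p$. For odd $p$, the controller makes the agent's own nonlinearity cancel the effect of peaking. This is an existence result, with no bound on order or gains. For even $p$, there are two fixed initial states such that every LTI controller started at rest lets one of them escape in finite time. For $\ddot y=|\dot y|^p+u$ with $p\ge2$, the sharp size limit is found for the centered rectangles of initial states that LTI feedback can stabilize.

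## I. Introduction

In distributed optimal output consensus (DOOC), the outputs of a group of agents must converge to the minimizer of a sum of private costs. A common design has two layers: a coordinator computes the minimizer, and a local controller makes each agent track it [1]–[3]. Zhang, Liu, Wang and Ji [1] developed this design for uncertain normal-form agents over unbalanced digraphs, with only outputs measured. They emphasize the benefits of a linear tracking controller. Their controller is not entirely linear, however, because the estimates of its high-gain observer pass through a saturation.

This saturation goes back to Esfandiari and Khalil [4] and underlies the general theory of semi-global output feedback [5], [6]. A fast observer turns its initial error into a large transient, which can cause finite escape. The textbook illustration [7, Sec. 14.5] is

$$\ddot y=\dot y^3+u. \tag{1}$$

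No continuous dynamic output feedback stabilizes (1) globally [8], so a semi-global result is the natural goal. Linear output feedback is known to work when the growth in the unmeasured states is restricted [9], [10]. Beyond such restrictions, the failure of one observer does not tell us what other linear controllers can do. To our knowledge, it has not been decided whether LTI output feedback can semi-globally stabilize even (1).

This note settles the question for agents whose nonlinearity has a nonvanishing leading term of degree $p\ge3$ in the highest output derivative. The contributions are as follows.

1) If $p$ is odd, then under minimum-phase and internal-model assumptions like those of [1], a finite-dimensional LTI controller achieves robust semi-global tracking (Theorem 1). This holds for every relative degree $n\ge2$, every odd $p\ge3$ and either sign of the leading term. In particular, (1) can be stabilized without saturation.

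2) If $p$ is even, no LTI controller is semi-global, even with delays or infinitely many states (Theorem 2). A saturated design works for such agents, so its nonlinearity cannot be replaced by any LTI compensation. Together, the two theorems give a necessary and sufficient condition for DOOC with LTI tracking controllers in this class (Theorem 4).

3) For $\ddot y=|\dot y|^p+u$ with $p\ge2$, the limit of LTI feedback on centered rectangles of initial states is computed exactly. A first-order controller comes arbitrarily close to it (Theorem 3).

Several tools are borrowed. Using large inputs and an odd nonlinearity to generate new control directions is an idea from controllability theory [11], [12]. Polynomial approximation in an unknown parameter is used in ensemble control [13]. Proving blow-up by applying Jensen's inequality to an average goes back to Kaplan [14]. Here the first two ideas are implemented in the impulse response of a feedback controller, with the unknown initial state as the parameter. The third is applied to a superposition of delayed trajectories whose total output is zero.

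Section II formulates the problem, Section III proves the results, Section IV gives an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a function of time. Convolution is $(D*x)(t)=\int_0^tD(t-\tau)x(\tau)\,d\tau$. The letter $C$ denotes positive constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Optimal Coordinator

Consider $N$ agents on a digraph with Laplacian $[l_{ij}]$. Agent $i$ has a private cost $c_i:\mathbb R\to\mathbb R$.

**Assumption 1.** The digraph is strongly connected. Each $c_i$ is strongly convex and has a globally Lipschitz gradient.

Let $s^\star$ minimize $\sum_ic_i$. The coordinator of [1], [2] is

$$\dot r_i=-\frac{\nabla c_i(r_i)}{\xi_i^i}-\alpha_1\sum_jl_{ij}r_j-\alpha_2\zeta_i,\qquad \dot\zeta_i=\alpha_1\sum_jl_{ij}r_j,\qquad \dot\xi_i=-\sum_jl_{ij}\xi_j. \tag{2}$$

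Here $\zeta_i(0)=0$, $\xi_i(0)$ is the $i$th unit vector of $\mathbb R^N$, and $\xi_i^i$ is the $i$th entry of $\xi_i$. By [1, Theorem 1], under Assumption 1 there are $\alpha_1,\alpha_2>0$ for which every $r_i$ is bounded and converges to $s^\star$. Such gains are used throughout.

### B. Problem Formulation

The agents may differ from one another. With the agent index suppressed, each has the form

$$\begin{aligned}\dot z&=f_0(z,x_1,v,w),\qquad \dot x_j=x_{j+1}\quad(1\le j<n),\\ \dot x_n&=f(z,x,v,w)+b(w)u,\qquad y=x_1,\end{aligned}\tag{3}$$

with $n\ge2$. The unknown parameter $w$ lies in a nonempty compact set $\mathbb W$, and the disturbance satisfies $\dot v=Sv$. The functions $f_0,f,b$ are smooth, $b>0$, and $f_0,f$ vanish at $(z,x,v)=0$. Write $x'=(x_1,\dots,x_{n-1})$, and let $L_S$ denote differentiation along the vector field $Sv$.

**Assumption 2.** The eigenvalues of $S$ are semi-simple and lie on the imaginary axis. There is a smooth $z^\star(s,v,w)$ with $z^\star(0,0,w)=0$ and $L_Sz^\star=f_0(z^\star,s,v,w)$. The function

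$$u^\star(s,v,w)=-f(z^\star,s,0,\dots,0,v,w)/b(w)$$

is a polynomial in $v$ whose degree is bounded independently of $(s,w)$.

Put $\bar f_0(\bar z,e,s,v,w)=f_0(z^\star+\bar z,s+e,v,w)-f_0(z^\star,s,v,w)$.

**Assumption 3.** For every compact set of pairs $(s,v)$ there is a $C^2$, positive definite, radially unbounded function $V_0(\bar z)$, with positive definite Hessian at zero, such that

$$\nabla V_0(\bar z)\,\bar f_0(\bar z,0,s,v,w)\le-\|\bar z\|^2$$

for all $\bar z$, all $(s,v)$ in that set and all $w\in\mathbb W$.

**Assumption 4.** There are an integer $p\ge3$ and a smooth function $a(z,x',v,w)$, nowhere zero for $w\in\mathbb W$, such that

$$f=a(z,x',v,w)\,x_n^p+o(|x_n|^p)\quad\text{as }|x_n|\to\infty, \tag{4}$$

uniformly for $w\in\mathbb W$ and $(z,x',v)$ in compact sets. We call $p$ the degree of the agent.

**Remark 1.** Assumptions 2 and 3 are the internal-model and minimum-phase conditions of [1], stated for every possible value $s$ of the unknown minimizer. Assumption 4 places no restriction on growth in $z$ or $x'$. If $f$ is a polynomial of total degree $p\ge3$ in $(z,x)$, it only says that the coefficient of $x_n^p$ does not vanish.

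Each agent must use a finite-dimensional LTI tracking controller

$$\dot\chi=A_c\chi+B_yy+B_rr,\qquad u=C_c\chi+d_yy+d_rr. \tag{5}$$

**Problem 1.** Given $R>0$, find one controller (5) for each agent, driven by $r=r_i$, such that the agent and controller states are bounded and all outputs converge to $s^\star$. This must hold for all $w\in\mathbb W$, all initial states with $\|(z,x,v,\chi)(0)\|\le R$ at each agent, and all instances of (2) that satisfy Assumption 1 and $\sup_{i,t}|r_i(t)|\le R$.

It suffices to solve the following problem for each agent.

**Problem 2.** Given $R>0$, find a controller (5) such that the solution of (3), (5) is bounded and $y-r\to0$. This must hold for all $w\in\mathbb W$, all $\|(z,x,v,\chi)(0)\|\le R$, and every continuous convergent reference with $|r(t)|\le R$.

## III. Main Results

We first design a linear controller that uses the output derivatives. We then show that the derivatives can be dispensed with when $p$ is odd, and that no LTI output feedback works when $p$ is even.

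### A. Linear Design with Output Derivatives

This subsection uses standard high-gain and internal-model arguments [1], [5], [15]. Fix $R$. By Assumption 2, there is a monic polynomial $P$ of degree $m\ge1$ with $P(L_S)u^\star=0$. Introduce the prefilter and internal model

$$\dot\rho=\lambda_0(r-\rho),\qquad P(d/dt)\,\eta_1=y-\rho, \tag{6}$$

with states $\rho$ and $\eta_k=\eta_1^{(k-1)}$, $1\le k\le m$.

Let $(A_0,B_0)$ be a chain of $m+n-1$ integrators. Choose a row $\Gamma$ such that $A_1=A_0-B_0\Gamma$ is Hurwitz, and solve $\Pi A_1+A_1^{\mathrm T}\Pi=-I$. For $g\ge1$, put

$$T_g(\eta,e,x_2,\dots,x_{n-1})=\operatorname{col}(g^m\eta_1,\dots,g\eta_m,\ e,\ g^{-1}x_2,\dots,g^{2-n}x_{n-1}).$$

The ideal control is

$$u^\circ=-\kappa\big[x_n+g^{n-1}\Gamma T_g(\eta,y-\rho,x_2,\dots,x_{n-1})\big]=:\sum_{j=1}^nK_jx_j-K_1\rho+\Psi\eta. \tag{7}$$

Let $Q_g(\lambda)=\sum_{k=1}^m\Gamma_kg^{m+n-k}\lambda^{k-1}$. Since $g^{1-m-n}Q_g\to\Gamma_1>0$, for large $g$ there is a polynomial $\tilde Q_g$ with $Q_g\tilde Q_g\equiv1\pmod P$. Set

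$$\eta_k^\star=-\kappa^{-1}L_S^{k-1}\tilde Q_g(L_S)u^\star .$$

Then $P(L_S)\eta_1^\star=0$ and $-\kappa Q_g(L_S)\eta_1^\star=u^\star$. With starred functions evaluated at $\theta=(\rho,v,w)$, define

$$\bar z=z-z^\star,\qquad \hat x=T_g(\eta-\eta^\star,y-\rho,x_2,\dots,x_{n-1}),\qquad \vartheta=g^{1-n}x_n+\Gamma\hat x,$$

$$E=\operatorname{col}(\bar z,\hat x,\vartheta),\qquad W(E)=V_0(\bar z)+\hat x^{\mathrm T}\Pi\hat x+\vartheta^2 .$$

A *run* is a choice of $w\in\mathbb W$, a reference as in Problem 2, and initial values with $\|(z,x,v)(0)\|\le R$, $|\rho(0)|\le R$ and $\|\eta(0)\|\le g^{-m}$. In all runs, $\theta$ stays in one compact set determined by $R$. The function $V_0$ is chosen for that set.

**Lemma 1.** *Under Assumptions 2 and 3, there are positive constants $g,\kappa,\lambda_0,\delta,c,\Lambda$ with the following properties.*

*(a) Every run has $W(E(0))\le c$. Moreover, $W(E)\le c+5$ implies $|x_n|\le\Lambda-1$.*

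*(b) Let $t_0\in\{0,1\}$ and $c'\in[c,c+2]$. Suppose a solution in some run satisfies $W(E(t_0))\le c'$ and $\|x_n\|_{L^2(0,t_0)}\le\Lambda$. For $t\ge t_0$, let*

$$u=u^\circ+\tfrac{d}{dt}(D*x_n)+d(t),$$

*where $D$ is smooth with $\|D\|_1,\|D\|_2\le\delta$, and $d$ is continuous with $|d|\le\delta$ and $d\to0$. Then the solution exists for all time, $W(E(t))\le c'+1$ for $t\ge t_0$, and $E\to0$.*

*(c) If $t_0=0$ in (b), then $\|E\|_\infty\le C(\|E(0)\|+\|d\|_\infty+\|\dot\rho\|_\infty)$.*

The proof is in Appendix A. These constants are fixed from now on.

### B. Agents of Odd Degree

**Theorem 1.** *Under Assumptions 2–4 with $p$ odd, Problem 2 is solvable for every $R>0$ by a strictly proper controller (5). For $r=0$ and $v=0$, the origin of the closed loop is asymptotically stable, and its region of attraction contains the ball of radius $R$.*

We first describe how a linear filter differs from the ideal control. Let $D$ be smooth on $[0,\infty)$ with

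$$D^{(n-j)}(0)=-K_j,\qquad j=1,\dots,n. \tag{8}$$

Integration by parts gives, for $j<n$,

$$D^{(n-j+1)}*x_j=K_jx_j+x_j(0)D^{(n-j)}+D^{(n-j)}*x_{j+1}.$$

Also $D'*x_n=K_nx_n+\frac d{dt}(D*x_n)$. Hence the output feedback $u=D^{(n)}*y-K_1\rho+\Psi\eta$ satisfies

$$u=u^\circ+\frac d{dt}(D*x_n)+\sum_{j=1}^{n-1}x_j(0)D^{(n-j)}(t). \tag{9}$$

The last sum is the peaking term. We will cancel it with a fictitious input that knows the initial state, and then remove that input by changing $D$.

Put $\psi_j=b(w)x_j(0)$ and $Z=(z,x',\eta,\rho,v,w,\psi_1,\dots,\psi_{n-1})$. Then $\dot Z=F(Z,r)+\iota x_n$, with $F$ smooth and $\iota$ a constant vector. The function $\hat f=f+bu^\circ$ satisfies (4) with the same $a$. On $[0,1]$, consider

$$\begin{aligned}Z(t)&=Z(0)+\int_0^t\big(F(Z,r)+\iota x_n\big)\,d\tau,\\ x_n(t)&=x_n(0)+b\,(D*x_n)(t)+\int_0^t\Big(\hat f(Z,x_n)+\sum_{j=1}^{n-1}\psi_jD^{(n-j)}+U(\tau,Z)\Big)d\tau .\end{aligned}\tag{10}$$

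The fictitious input $U$ is a finite sum of terms $\gamma(t)\phi(Z)$ with $\gamma,\phi$ smooth. The functions $\phi$ are called its *directions*. For $U=0$, system (10) is the agent under the feedback (9). Like any Volterra equation with locally Lipschitz data, (10) has a unique solution, which continues as long as it is bounded.

Call a pair $(D,U)$ *successful* if $D$ is smooth, satisfies (8) and is supported in $[0,1)$, the solutions of (10) exist on $[0,1]$ and are bounded uniformly over all runs, and

$$\|D\|_2<\delta,\qquad \sup_{\rm runs}\|x_n\|_{L^2(0,1)}<\Lambda,\qquad \sup_{\rm runs}W(E(1))<c+2. \tag{11}$$

We use the following *continuity principle* several times. Given a successful pair, let $\mathcal K$ be the compact set of points $(Z,x_n)$ with $w\in\mathbb W$ that lie within distance one of the values of its solutions. Suppose a continuous function with the same run data satisfies (10) up to additive residuals of size at most $\epsilon$, as long as it stays in $\mathcal K$. Since $D$ is bounded, Gronwall's inequality keeps it within $C\epsilon$ of the exact solution, with $C$ independent of the run. For small $\epsilon$, it therefore cannot leave $\mathcal K$ during $[0,1]$.

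The next lemma is the only place where oddness is needed. Its proof is in Appendix B.

**Lemma 2.** *Let $p$ be odd and $1\le j<n$. Suppose $(D,U)$ is successful and*

$$U=U_0+\gamma(t)\,a\,(\psi_j+\phi_0(Z))^p,$$

*with $\gamma,\phi_0$ smooth. Then there is a successful pair $(\tilde D,U_0+U_1)$ in which $U_1$ has only the directions $\phi_0,\psi_1,\dots,\psi_{j-1}$.*

*Proof of Theorem 1.* The proof has three steps.

**Step 1. A successful pair exists.** Multiply the Taylor polynomial prescribed by (8) by a smooth cutoff that equals one near zero and has short support. This gives $D$ with $\|D\|_1\le\|D\|_2<\delta$. Take $U=-\sum_{j<n}\psi_jD^{(n-j)}$. Then (10) is the system of Lemma 1(b) with $t_0=0$ and $d=0$. Thus $W(E)\le c+1$ and $|x_n|\le\Lambda-1$, and the pair is successful.

**Step 2. The fictitious input can be removed.** Suppose a successful pair has only the directions $\psi_1,\dots,\psi_j$. We construct one with only $\psi_1,\dots,\psi_{j-1}$.

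Put $h=a\psi_j^{p-1}$, and choose $\bar h>\max_{\mathcal K}|h|$. Since $|a|$ is bounded away from zero on $\mathcal K$, we have $|\psi_j|\le C|h|^{1/(p-1)}$ there. Therefore

$$\psi_j\big[1-(1-h^2/\bar h^2)^\nu\big]\longrightarrow\psi_j\quad\text{uniformly on }\mathcal K\text{ as }\nu\to\infty. \tag{12}$$

Replace the direction $\psi_j$ in $U$ by the left side of (12). For a large integer $\nu$, the pair remains successful by the continuity principle. Its directions are now $\psi_1,\dots,\psi_{j-1}$ and finitely many functions $\psi_jh^l$ with $l\ge1$.

Let $l$ be the largest exponent present, and suppose $l\ge2$. For real $\lambda$,

$$a\,(\psi_j+\lambda\psi_jh^{l-1})^p=\psi_jh\,(1+\lambda h^{l-1})^p. \tag{13}$$

The coefficient of $\lambda$ on the right is $p\psi_jh^l$. By polynomial interpolation, $\psi_jh^l$ is a linear combination, with constant coefficients, of the left sides of (13) at $\lambda=0,1,\dots,p$. Apply Lemma 2 to each of the resulting $p+1$ terms in turn. This removes the direction $\psi_jh^l$ and introduces only the directions $\psi_jh^{l-1},\psi_1,\dots,\psi_{j-1}$.

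After finitely many repetitions, only the exponent $l=1$ remains. Since $\psi_jh=a\psi_j^p$, Lemma 2 with $\phi_0=0$ removes it too. Carrying this out for $j=n-1,\dots,1$ gives a successful pair $(D,0)$.

**Step 3. The controller can be made finite dimensional.** Since $D$ has compact support, $D(t)=e^{-t}G(e^{-t})$ with $G\in C^\infty[0,1]$. Approximate $G^{(n)}$ uniformly by a polynomial, and integrate $n$ times from the point $1$, keeping the derivatives of $G$ there. For any $\epsilon>0$, this yields $\hat D(t)=\sum_{l=1}^Lq_le^{-lt}$ that satisfies (8) and

$$|\hat D^{(k)}(t)-D^{(k)}(t)|\le\epsilon e^{-t},\qquad 0\le k<n,\quad t\ge0 .$$

The controller consists of (6) and

$$\dot\varpi_l=-l\varpi_l+y\quad(1\le l\le L),\qquad u=\sum_{l=1}^Lq_l(-l)^n\varpi_l-K_1\rho+\Psi\eta. \tag{14}$$

Its output is (9) with $\hat D$ in place of $D$, plus the free response of $\varpi$. That response is at most $\epsilon e^{-t}$ in absolute value if $\varpi(0)$ lies in a sufficiently small ball.

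On $[0,1]$, the closed loop satisfies (10) for the pair $(D,0)$ up to residuals $O(\epsilon)$. For small $\epsilon$, the continuity principle shows that the last two inequalities in (11) still hold. Also $\|\hat D\|_1,\|\hat D\|_2\le\delta$. For $t\ge1$ we have $D=0$, so the peaking term and the free response together are $O(\epsilon e^{-t})$. Lemma 1(b) with $t_0=1$ now shows that $E$ is bounded and tends to zero. Hence all states are bounded and $y-\rho\to0$. By (6), $\rho-r\to0$.

The admissible initial values of $(\varpi,\eta,\rho)$ include a ball about zero. Taking $\chi$ to be a large multiple of $(\varpi,\eta,\rho)$ makes that ball contain $\{\|\chi\|\le R\}$. This solves Problem 2.

Finally, let $r=0$ and $v=0$. The functions $z^\star,\eta^\star$ vanish at $(\rho,v)=0$, so the whole state converges to the origin. For the fixed controller, the peaking term and the free response are bounded by $Ce^{-t}$ times the norm of the initial state. For small initial states, Lemma 1(c) therefore applies and gives Lyapunov stability. ∎

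**Remark 2.** Theorem 1 is not a practical tuning rule. The construction can make $u$ and $x_n$ extremely large for short times, and it gives no useful bound on $L$. The size of the set of controller initial states depends on the realization. In terms that do not, the theorem covers any compact set of agent states, with the controller started sufficiently near rest.

### C. Agents of Even Degree

For the converse, we allow every controller

$$u(t)=(\mu*y)(t)=\int_{[0,t]}y(t-\tau)\,\mu(d\tau), \tag{15}$$

where $\mu$ is a signed measure of finite variation on bounded intervals. This includes (5) with $r=0$ and $\chi(0)=0$, stable or not. It also includes point delays and distributed delays.

**Theorem 2.** *Let Assumption 4 hold with $p$ even. Fix $w\in\mathbb W$ and $v=0$. There are $V_*,C_*>0$ such that, for every $V\ge V_*$ and every controller (15), the two solutions with*

$$z^\pm(0)=0,\qquad x^\pm(0)=(\pm1,0,\dots,0,V\operatorname{sgn}a)$$

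*cannot both exist on $[0,C_*V^{1-p}]$.*

*Proof.* Replacing $(x,u)$ by $(-x,-u)$ preserves (15) and reverses the sign of $a$. We may thus assume $a>0$. By (4), there are $\alpha,C_1>0$ such that

$$f\ge2\alpha x_n^p-C_1\quad\text{whenever }\|(z,x')\|\le2. \tag{16}$$

Let $T\le1$ be any time such that both solutions exist on $[0,T]$ and satisfy $\|(z,x')\|\le2$ there.

**Step 1. A superposition with zero output.** A bar denotes the average of the two solutions. Let $\beta$ be the continuous solution on $[0,T]$ of the linear Volterra equation

$$\beta=\bar x_2+\beta*x_2^- .$$

Define

$$Y_j=\bar x_j+\beta*x_j^-,\qquad M=1+\int_0^t\beta\,d\tau .$$

One can think of $\beta$ as the rate at which new copies of the solution $x^-$ are started, and of $M$ as the total mass.

For $j<n$, differentiation gives $\dot Y_j=Y_{j+1}+x_j^-(0)\beta$. In particular $\dot Y_1=Y_2-\beta=0$, so $Y_1\equiv0$. Since the controller is linear and time invariant,

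$$\bar u+\beta*u^-=\mu*Y_1=0 .$$

The controller therefore disappears from the last equation. Almost everywhere,

$$\dot Y_n=\bar f+\beta*f^-+V\beta,\qquad Y_n(0)=V, \tag{17}$$

where $f^\pm$ denotes $f$ along the two solutions. Moreover, $\beta=Y_n$ if $n=2$, and

$$\beta(t)=\int_0^t\frac{(t-\tau)^{n-3}}{(n-3)!}\,Y_n(\tau)\,d\tau\quad\text{if }n\ge3. \tag{18}$$

**Step 2. Growth of the mean.** Put

$$J=Y_n/M,\qquad I=\frac1M\Big[\tfrac12(x_n^+)^p+\tfrac12(x_n^-)^p+\beta*(x_n^-)^p\Big].$$

Consider the maximal initial interval on which $M>0$ and $J(t)>\frac12\max_{[0,t]}J$. On it, $Y_n>0$, so $\beta\ge0$ and $M$ is nondecreasing. Jensen's inequality gives $I\ge J^p$. The formulas for $\beta$ and the bound $T\le1$ give

$$\beta/M\le\max_{[0,t]}J\le2J .$$

By (16) and (17),

$$\dot J\ge2\alpha I-C_1-(J-V)\frac\beta M\ge2\alpha I-C_1-2J^2 .$$

Choose $V_*$ so that $\alpha J^p\ge C_1+2J^2$ for $J\ge V_*/2$. Then

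$$\dot J\ge\alpha I\ge\alpha J^p. \tag{19}$$

Thus $J$ is increasing, and the interval considered is all of $[0,T]$. Integration gives

$$T<C_*V^{1-p},\qquad C_*=\frac1{\alpha(p-1)}. \tag{20}$$

**Step 3. The solutions cannot leave the region in (16).** By (19) and $I\ge J^p$, we have $I^{1/p}\le\alpha^{-1}J^{1-p}\dot J$. Hence

$$\int_0^TJ\,dt\le\int_0^TI^{1/p}\,dt\le\frac{V^{2-p}}{\alpha(p-2)} .$$

Since $J$ is increasing, $\dot M/M\le J$. So $M\le2$ if $V_*$ is large. From $|x_n^\pm|\le(2MI)^{1/p}$ we obtain

$$\int_0^T|x_n^\pm|\,dt\le CV^{2-p}.$$

Together with (3) and (20), this shows that $(z^\pm,x'^\pm)$ moves by at most $CV^{2-p}$, with $C$ independent of $\mu$. Enlarge $V_*$ so that this is less than $1/2$ and $C_*V_*^{1-p}<1$.

Both solutions start with $\|(z,x')\|=1$. Up to time one, neither can therefore reach $\|(z,x')\|=2$ while both exist. If both existed on $[0,C_*V^{1-p}]$, this would contradict (20). ∎

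For a second-order model, the same argument gives the sharp constant. For real $p>2$, put $\Omega_p=(p-2)^{p-2}/(p-1)^{p-1}$, and put $\Omega_2=1$.

**Theorem 3.** *Consider $\ddot y=|\dot y|^p+u$ with real $p\ge2$, and the rectangle $|y(0)|\le R$, $|\dot y(0)|\le V$, where $R,V>0$.*

*(a) If $RV^{p-2}>\Omega_p$, then under every controller (15), at least one of the solutions from $(\pm R,V)$ escapes in finite time.*

*(b) If $RV^{p-2}<\Omega_p$, then some first-order LTI controller makes the origin asymptotically stable and, when started at rest, brings the whole rectangle to the origin.*

*Proof.* Elementary calculus gives $\sup_{J>0}(J-V)J^{1-p}=\Omega_pV^{2-p}$.

(a) Suppose both solutions are global. Repeat Step 1 above with $R\beta=\bar x_2+\beta*x_2^-$. Again $Y_1\equiv0$, and now $\beta/M=J/R$. While $J>0$, equation (17) and Jensen's inequality give

$$\dot J\ge J^p-\frac{(J-V)J}{R}\ge\Big(1-\frac{\Omega_p}{RV^{p-2}}\Big)J^p .$$

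Since $J(0)=V>0$, the function $J$ blows up in finite time. This is impossible, because $Y_2$ is continuous on $[0,\infty)$ and $M\ge1$.

(b) Choose $J>V$ such that $H=(J-V)/R>J^{p-1}$. Choose $k>0$ with $(J^2+kR^2)^{(p-1)/2}<H$. Use the controller

$$\epsilon\dot\chi=y-\chi,\qquad u=-ky-H(y-\chi)/\epsilon,\qquad\chi(0)=0 .$$

With $e=y-\chi$ and $\omega=\dot y-He$, the closed loop is

$$\dot y=\omega+He,\qquad \dot\omega=|\omega+He|^p-H(\omega+He)-ky,\qquad \dot e=-e/\epsilon+\omega+He,$$

and $|\omega(0)|\le V+HR=J$.

Set $e=0$ in the first two equations to obtain the reduced system. Along it, the derivative of $\omega^2+ky^2$ is at most $-2(H-|\omega|^{p-1})\omega^2$. By LaSalle's principle, the origin attracts the compact set $\{\omega^2+ky^2\le J^2+kR^2\}$. The linearization is Hurwitz, so this attraction is uniform.

Add $e^2$ to a quadratic Lyapunov function of that linearization. For all small $\epsilon$, the sum is a strict Lyapunov function for the full system on a neighborhood that does not depend on $\epsilon$. Also, for $\epsilon\le1/(2H)$,

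$$|e(t)|\le R\exp(-t/(2\epsilon))+2\epsilon\max_{[0,t]}|\omega| .$$

By Gronwall's inequality, $(y,\omega)$ converges to the reduced solution on each finite interval as $\epsilon\to0$, uniformly over the rectangle. For small $\epsilon$, all these solutions therefore enter a sublevel set inside that neighborhood, and then converge to zero. ∎

**Remark 3.** The system $\ddot y=\dot y^2+u$ is globally stabilizable by nonlinear output feedback [8]. By Theorem 3, no LTI controller handles a rectangle with $R>1$, however small $V$ is.

### D. Solvability of the Consensus Problem

The preceding results combine into the main theorem.

**Theorem 4.** *Let every agent satisfy Assumptions 2–4. Then Problem 1 is solvable for every $R>0$ if and only if every agent has odd degree.*

*Proof.* If all degrees are odd, apply Theorem 1 to each agent. Since $r_i\to s^\star$, the resulting controllers solve Problem 1.

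Conversely, suppose some agent has even degree. Take $c_i(s)=s^2$ and $r_i(0)=0$ for all $i$. Then (2) gives $r_i\equiv0$. With $v(0)=0$ and $\chi(0)=0$, that agent's controller has the form (15). By Theorem 2, Problem 1 has no solution when $R\ge\sqrt{1+V_*^2}$. ∎

## IV. An Example

Consider agents like the second-order ones in [1, Sec. IV], with a power of the velocity added:

$$\dot z_i=-z_i+y_i+v_1,\qquad \ddot y_i=w_i\dot y_i^{\,p_i}+z_iy_i\dot y_i+v_2+u_i .$$

Here $\dot v_1=v_2$, $\dot v_2=-v_1$, $p_i\ge3$ is an integer, and $1\le|w_i|\le2$. Assumptions 2–4 hold with

$$z^\star=s+(v_1-v_2)/2,\qquad u^\star=-v_2,\qquad V_0=\bar z^2/2,\qquad a=w_i .$$

By Theorem 4, LTI tracking controllers achieve semi-global DOOC if the degrees are, say, $3$, $5$ and $101$, even though the signs of the $w_i$ are unknown. They cannot do so if one degree is $4$.

The growth rate alone therefore does not decide solvability. For (1), Theorem 1 reaches every rectangle of initial states. For $\ddot y=|\dot y|^3+u$, Theorem 3 gives the threshold $RV=1/4$.

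System (1) also shows how the construction works. A fast differentiator kicks the velocity by approximately $K_2y(0)$. A short pulse in the kernel $D$ causes a brief velocity excursion proportional to $y(0)$, which the cubic term converts into a lasting change proportional to $y(0)^3$. Nested pulses give $y(0)^5,y(0)^7,\dots$, each with either sign. By (12), a combination of these powers cancels the kick to any accuracy on a bounded interval of initial outputs.

## V. Conclusion

For minimum-phase agents with polynomial steady-state inputs and a nonvanishing leading term of degree $p\ge3$ in the highest output derivative, the parity of $p$ decides whether LTI tracking controllers can achieve semi-global optimal output consensus. The classification does not cover leading coefficients that vanish somewhere, or general nonlinearities of degree at most two in that derivative. The smallest controller order and gain needed in the odd case are also open.

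## Appendix A: Proof of Lemma 1

By (7), $u^\circ=u^\star-\kappa g^{n-1}\vartheta$. The error dynamics have the form

$$\dot E=\mathcal F(E,\theta)+\mathcal H(\theta)\dot\rho+\mathcal B\,b\,(u-u^\circ),$$

where $\mathcal H$ is continuous and $\mathcal B$ is constant. The three components of $\mathcal F$ are

$$\bar f_0(\bar z,\hat x_{m+1},\theta),\qquad gA_1\hat x+gB_0\vartheta+N_g\hat x,\qquad -b\kappa\vartheta+f_g(E,\theta).$$

The matrix $N_g$ has one nonzero row. Up to sign, its entries are coefficients of $P$ multiplied by $g^{k-m}$ with $k\le m$, so it is bounded for $g\ge1$. The function $f_g$ is smooth, vanishes at $E=0$, and does not depend on $\kappa$.

We will take $\kappa$ so large that $\|\eta^\star\|\le g^{-m}$. Then $E(0)$ is bounded over all runs independently of $g$ and $\kappa$. The function $W$ does not depend on these gains either. We can therefore fix $c\ge1$ with $W(E(0))\le c$ before choosing them.

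On $\{W\le c+5\}$,

$$\nabla W\,\mathcal F\le-\|\bar z\|^2+C\|\bar z\|\|\hat x\|-(g-C)\|\hat x\|^2+C_g|\vartheta|\|E\|-2\kappa\min_{\mathbb W}b\cdot\vartheta^2,$$

where $C$ is independent of both gains and $C_g$ is independent of $\kappa$. Choosing first $g$ and then $\kappa$ large gives $\nabla W\,\mathcal F\le-\frac12\|E\|^2$. Since $x_n$ is a linear function of $E$, a constant $\Lambda$ as in (a) exists.

On the same set, $W$ is bounded above and below by positive multiples of $\|E\|^2$, and $\|\nabla W\|\le C\|E\|$. Hence there are $c_0,C_0>0$ such that solutions of $\dot{\tilde E}=\mathcal F(\tilde E,\theta)+\tilde d$ in this set satisfy

$$\dot W\le-c_0W+C_0\|\tilde d\|^2. \tag{21}$$

Put $\delta_0=\sqrt{c_0/C_0}$. Since $|\dot\rho|\le2\lambda_0R$, we can choose $\lambda_0$ so that $\|\mathcal H\dot\rho\|\le\delta_0/2$.

For (b), let $q=b\,D*x_n$ and $\tilde E=E-\mathcal Bq$. As long as $W(E)\le c+4$ after time $t_0$, splitting the convolution at $t_0$ gives

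$$|q|\le b\,(\|D\|_2+\|D\|_1)\Lambda\le C\delta .$$

Moreover, $\dot{\tilde E}=\mathcal F(\tilde E,\theta)+\tilde d$ with

$$\|\tilde d\|\le C(|q|+|d|)+\|\mathcal H\dot\rho\| .$$

Choose $\delta$ so small that $\|\tilde d\|\le\delta_0$ and $|W(E)-W(\tilde E)|\le1/2$. By (21), $W(\tilde E)\le c'+1/2$, and so $W(E)\le c'+1\le c+3$. The level $c+4$ is never reached, and the solution is global.

Since $d\to0$ and $\dot\rho\to0$, inequality (21) gives

$$\limsup\|E\|\le C\limsup|q|\le C\delta\limsup\|E\| .$$

Decreasing $\delta$ so that $C\delta\le1/2$ yields $E\to0$. If $t_0=0$, the same inequality gives

$$\|E\|_\infty\le C\big(\|E(0)\|+\|d\|_\infty+\|\dot\rho\|_\infty\big)+C\delta\|E\|_\infty,$$

which proves (c) for small $\delta$. ∎

## Appendix B: Proof of Lemma 2

Put $k=n-1-j$ and $\phi=\psi_j+\phi_0$.

*The pulses.* There is $\omega\in C_c^\infty(0,1)$ with $\int(\omega^{(k)})^p\ne0$. Otherwise the first variation of this integral would vanish at every $\omega$, so the $k$th derivative of $(\omega^{(k)})^{p-1}$ would be zero. Compact support would then force every $\omega$ to be zero. Rescale so that $\pi=\omega^{(k)}$ satisfies $\int\pi^p=1$, and extend it by zero.

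Since $p$ is odd, the real root $\gamma^{1/p}$ is defined for both signs of $\gamma$. For integers $\nu\ge1$, set

$$\sigma_\nu(t)=\nu\sum_{l=0}^{\nu-1}\gamma(l/\nu)^{1/p}\,\pi\big(\nu^{p+1}(t-l/\nu)\big).$$

On each cell $[l/\nu,(l+1)/\nu]$,

$$\int\sigma_\nu^p=\frac{\gamma(l/\nu)}\nu,\qquad \int|\sigma_\nu|^p\le\frac C\nu,\qquad \int|\sigma_\nu|\le C\nu^{-p}. \tag{22}$$

On the whole interval, $\|\sigma_\nu\|_p\le C$ and $\|\sigma_\nu\|_2^2\le C\nu^{2-p}\to0$.

Let $\Delta_\nu$ be the $k$-fold primitive of $\sigma_\nu$ from zero. It has compact support in $(0,1)$, because each pulse is the $k$th derivative of a compactly supported function. Also $\|\Delta_\nu\|_2\le\|\sigma_\nu\|_2$, and its derivatives of order less than $k$ are bounded by $\|\sigma_\nu\|_1$.

*The new pair.* Define

$$D_\nu=D+\Delta_\nu,\qquad U_\nu=U_0+\dot\sigma_\nu\phi_0-\sum_{i<j}\psi_i\Delta_\nu^{(n-i)} .$$

The kernel $D_\nu$ satisfies (8), and $U_\nu-U_0$ has only the permitted directions. Since $\Delta_\nu^{(n-j)}=\dot\sigma_\nu$,

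$$\sum_{i<n}\psi_iD_\nu^{(n-i)}+U_\nu=\sum_{i<n}\psi_iD^{(n-i)}+U-\gamma a\phi^p+\dot\sigma_\nu\phi+\sum_{j<i<n}\psi_i\Delta_\nu^{(n-i)} .$$

Let $(Z,x_n)$ solve (10) for $(D_\nu,U_\nu)$, and put $\tilde x_n=x_n-\sigma_\nu\phi(Z)$. Integrate $\dot\sigma_\nu\phi(Z)$ by parts. Then $(Z,\tilde x_n)$ satisfies (10) for the original pair $(D,U)$, with residual $\iota\int_0^t\sigma_\nu\phi\,d\tau$ in the first equation and residual $\mathcal R_1+\mathcal R_2+\mathcal R_3$ in the second, where

$$\begin{aligned}\mathcal R_1&=b\,\Delta_\nu*x_n+b\,D*(\sigma_\nu\phi)-\int_0^t\sigma_\nu\frac{d\phi(Z)}{d\tau}\,d\tau+\sum_{j<i<n}\psi_i\Delta_\nu^{(n-1-i)},\\ \mathcal R_2&=\int_0^t\big[\hat f(Z,\tilde x_n+\sigma_\nu\phi)-\hat f(Z,\tilde x_n)-a(\sigma_\nu\phi)^p\big]\,d\tau,\\ \mathcal R_3&=\int_0^t(\sigma_\nu^p-\gamma)\,a\phi^p\,d\tau .\end{aligned}$$

*The residuals.* We estimate them while $(Z,\tilde x_n)$ lies in the set $\mathcal K$ of the original pair. All constants below are independent of $\nu$ and of the run. We have $|x_n|+\|\dot Z\|\le C(1+|\sigma_\nu|)$. By the Cauchy–Schwarz inequality, the first residual and $\mathcal R_1$ are at most $C(\|\sigma_\nu\|_2+\|\sigma_\nu\|_2^2)$, which tends to zero.

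For each $\epsilon>0$ there is $C_\epsilon$ such that, on $\mathcal K$ and for all real $\varsigma$,

$$|\hat f(Z,\tilde x_n+\varsigma)-\hat f(Z,\tilde x_n)-a\varsigma^p|\le\epsilon|\varsigma|^p+C_\epsilon|\varsigma| .$$

This follows from (4) for large $|\varsigma|$ and from smoothness for bounded $|\varsigma|$. Hence $|\mathcal R_2|\le C\epsilon+CC_\epsilon\|\sigma_\nu\|_1$, and $\mathcal R_2\to0$ uniformly.

By (22), $Z$ varies by $O(1/\nu)$ on each cell, and so does $a\phi^p$. Also by (22), the integral of $\sigma_\nu^p-\gamma$ over a cell is $O(\nu^{-2})$, and the integral of its absolute value is $O(1/\nu)$. Each complete cell thus contributes $O(\nu^{-2})$ to $\mathcal R_3$, and a final incomplete cell contributes $O(1/\nu)$. So $\mathcal R_3=O(1/\nu)$.

*Conclusion.* By the continuity principle, for large $\nu$ the function $(Z,\tilde x_n)$ stays in $\mathcal K$. The new solutions therefore exist on $[0,1]$ and, for each such $\nu$, are bounded uniformly over the runs. Moreover, $(Z,\tilde x_n)$ converges to the original solution, uniformly in time and over the runs.

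Since $\|\sigma_\nu\|_2\to0$ and $\sigma_\nu(1)=0$, the component $x_n$ converges in $L^2(0,1)$ and the state at time one converges, again uniformly over the runs. Finally, $D_\nu\to D$ in $L^2$. The strict inequalities (11) therefore hold for $(D_\nu,U_\nu)$ when $\nu$ is large. ∎

## References

[1] J. Zhang, L. Liu, X. Wang, and H. Ji, "Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback," arXiv:2111.08482, 2021.

[2] J. Zhang, L. Liu, and H. Ji, "Optimal output consensus of second-order uncertain nonlinear systems on weight-unbalanced directed networks," arXiv:2107.04056, 2021.

[3] Y. Tang and X. Wang, "Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties," arXiv:2001.00715, 2020.

[4] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, pp. 1007–1037, 1992.

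[5] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, pp. 1443–1488, 1995.

[6] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust Nonlinear Control*, vol. 24, pp. 993–1015, 2014.

[7] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[8] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Syst. Control Lett.*, vol. 23, pp. 119–125, 1994.

[9] C. Qian and W. Lin, "Output feedback control of a class of nonlinear systems: A nonseparation principle paradigm," *IEEE Trans. Autom. Control*, vol. 47, pp. 1710–1715, 2002.

[10] C. Qian, "Semi-global stabilization of a class of uncertain nonlinear systems by linear output feedback," *IEEE Trans. Circuits Syst. II*, vol. 52, pp. 218–222, 2005.

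[11] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, pp. 361–368, 1985.

[12] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: Controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, pp. 108–152, 2005.

[13] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, pp. 528–536, 2009.

[14] S. Kaplan, "On the growth of solutions of quasi-linear parabolic equations," *Comm. Pure Appl. Math.*, vol. 16, pp. 305–330, 1963.

[15] A. Serrani, A. Isidori, and L. Marconi, "Semiglobal nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, pp. 1178–1194, 2001.
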